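# The exact stability region and sharp convergence rates of OR-SAGA for finite sum minimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study OR-SAGA, the over-relaxed proximal SAGA method of Necoara and Patrascu, on sums of $N$ functions that are $\sigma$-strongly convex with $L$-Lipschitz gradients. With relaxation $\alpha$ and stepsize $\rho$, the method converges linearly in mean square on all such problems, for every $\sigma>0$, if and only if $((2N-1)\alpha-2)\rho L\le2$. Inside this region we prove explicit rates whose leading constant is exact as $\sigma\to0$. For every $\alpha>0$ we also determine, up to absolute constants, the best complexity attainable with a constant stepsize. The standard choice $\alpha=1/N$ is not optimal: as $L/\sigma\to\infty$, over-relaxation lowers the true worst-case complexity factor from $\frac12\sqrt{NL/\sigma}$ to $\frac12\sqrt{(N-1/2)L/\sigma}$, and no choice of the two parameters does better.**

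## I. Introduction

Many problems in control and learning ask for the minimizer of an average of convex functions:

$$\min_{x\in\mathbb R^n}\ \frac1N\sum_{i=1}^N f_i(x). \tag{1}$$

Two typical cases are the following.

1. *Scenario-based predictive control.* The variable is a sequence of inputs, and $f_i$ is its cost under the $i$th realization of the uncertain dynamics.

2. *Regularized learning.* The variable is a predictor, and $f_i$ is its loss on the $i$th observation plus a quadratic penalty.

Variance reduced methods such as SAG [7], SVRG [6] and SAGA [4] solve (1) at a linear rate when the terms are smooth and strongly convex. Let $\kappa$ be their condition number, and say that a method has *complexity factor* $T$ if its mean square error decays like $(1-1/T)^k$. Defazio's Point-SAGA [3] replaces gradients by proximal steps and has $T=\mathcal O(N+\sqrt{N\kappa})$, the optimal order for large $\kappa$ [12]. The best published constants known to us are those of Condat and Richtárik [2] and, for a shifted variant, of Zhou, So and Cheng [14]. Both give $T\sim\frac12\sqrt{N\kappa}$ as $\kappa\to\infty$.

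Necoara and Patrascu [10] embedded Point-SAGA in a family, OR-SAGA, with a relaxation parameter $\alpha$. Point-SAGA is the case $\alpha=1/N$. The case $\alpha=1$ is the randomized form of Bertsekas' incremental aggregated proximal method, analyzed in [1] for bounded delays and sufficiently small steps. Theorem 3.4 of [10] treats $\alpha\le\sqrt{(N-2)/(2N^2)}$. Its contraction factor is below one only if $\rho\sigma>|1-1/(\alpha N)|$, where $\rho$ is the stepsize and $\sigma$ the strong convexity constant. That factor is best at $\alpha=1/N$, although the experiments in [10] favor larger values.

There are also sufficient conditions for related schemes. Morin and Giselsson [9] study biased SAGA with explicit gradient steps. For linearized randomized augmented Lagrangian methods, the ratio of multiplier step to penalty is $1/N$ in [5], and Zhu and Zhao [15] allow any ratio below $2/(2N-1)$. The latter number plays a central role here.

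We strengthen [10, Theorem 3.4] in three ways, keeping its algorithm and assumptions.

- We find the exact set of pairs $(\alpha,\rho)$ that are safe for every $\sigma>0$. It contains an interval of stepsizes for every $\alpha>0$.
- We prove explicit rates and matching lower bounds. With the best stepsize, the complexity factor is
$$\Theta\Big(N+\frac1\alpha+\sqrt{\frac\kappa\alpha}+\Big(1-\frac{2}{(2N-1)\alpha}\Big)_+\kappa\Big).$$
- We show that over-relaxation helps. Our optimized bound is strictly below that of [2] for every $N\ge2$ and every $\kappa$. For large $\kappa$ it is below the guarantee of [14] and below the true worst-case factor of Point-SAGA with any stepsize.

The lower bounds concern OR-SAGA with constant parameters, not arbitrary algorithms.

### A. Problem formulation

Throughout, $N\ge2$, $0<\sigma\le L$ and $\kappa=L/\sigma$.

*Assumption 1.1:* Every $f_i$ is $\sigma$-strongly convex.

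*Assumption 1.2:* Every $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.

Let $x^*$ solve (1) and put $u_i^*=\nabla f_i(x^*)$, so that $\sum_iu_i^*=0$. The functions are accessed through $\operatorname{prox}_{\rho f_i}(s)=\arg\min_x\{f_i(x)+\|x-s\|^2/(2\rho)\}$. A star on a function denotes its Fenchel conjugate.

## II. OR-SAGA is a randomized method of multipliers

The method of [10] is the following.

> **Algorithm OR-SAGA** $(x^0,u^0,\rho,\alpha)$. For $k\ge0$:
> 1. Draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 2. Set $s_i^k=x^k+\rho\big(u_i^k-\alpha\sum_ju_j^k\big)$.
> 3. Set $x^{k+1}=\operatorname{prox}_{\rho f_i}(s_i^k)$.
> 4. Set $u_i^{k+1}=(s_i^k-x^{k+1})/\rho$, and $u_j^{k+1}=u_j^k$ for $j\ne i$.

We measure the error by
$$\mathcal E^k=\|x^k-x^*\|^2+\rho^2\sum_j\|u_j^k-u_j^*\|^2$$
and use the constants
$$\theta=\alpha N,\quad \gamma=(2N-1)\alpha-2,\quad \alpha_*=\frac2{2N-1},\quad m=\rho\sigma,\quad M=\rho L,\quad q=1+\frac1M .$$
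Thus $2\theta=\gamma+2+\alpha$, and $\gamma\le0$ exactly when $\alpha\le\alpha_*$.

Replace $x$ by $x-x^*$, $u_j$ by $\rho(u_j-u_j^*)$, and $f_j$ by $\rho\big(f_j(x^*+\cdot)-f_j(x^*)-\langle u_j^*,\cdot\rangle\big)$. The iteration keeps its form, now with stepsize one. Each $f_j$ is $m$-strongly convex with $M$-Lipschitz gradient, $f_j(0)=0$ and $\nabla f_j(0)=0$. All proofs use these coordinates.

We drop the index $k$ and mark the next iterate by $+$. The symbol $\mathbb E_k$ is the expectation given the past, and a bar is an average over $j$. For every $j$, sampled or not, define
$$S=\sum_lu_l,\quad U=\sum_l\|u_l\|^2,\quad s_j=x+u_j-\alpha S,\quad z_j=\operatorname{prox}_{f_j}(s_j),\quad g_j=s_j-z_j=\nabla f_j(z_j).$$
Put $G=\overline{\|g_j\|^2}$. Then $x^+=z_i$, $u_i^+=g_i$, $\mathcal E=\|x\|^2+U$ and $\|S\|^2\le NU$. For any functions $F_j$,
$$\mathbb E_k\sum_jF_j(u_j^+)=\sum_jF_j(u_j)+\overline{F_j(g_j)-F_j(u_j)}. \tag{2}$$
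In particular, $\mathbb E_kU^+=U-U/N+G$.

*Lemma 2.1:* The vector $w=x+S$ satisfies, for every $j$,
$$w^+=w-\alpha S=s_j+S-u_j,\qquad (1+\alpha)w^+=w+\alpha(s_j-u_j). \tag{3}$$

*Proof:* We have $w^+=z_i+S-u_i+g_i=s_i+S-u_i=x+(1-\alpha)S$, which does not depend on $i$. Eliminating $S$ gives the last identity. ■

It follows that $u_i^+$ minimizes $f_i^*(v)-\langle w^+,v\rangle+\frac12\|v+S-u_i\|^2$. Hence $w$ is a multiplier for the dual constraint $S=0$, and $\alpha$ is the ratio of multiplier step to penalty. This restates the ADMM interpretation of [10] in the variables used in [5], [15].

## III. Convergence analysis of OR-SAGA

We first correct the Lyapunov function of [2], [3] by a multiple of $\|w\|^2$. With $c=1-1/\theta$, let
$$V=\|x\|^2+U-c\|w\|^2=\frac1\theta\|w-\theta S\|^2+U-(\theta-1)\|S\|^2. \tag{4}$$

*Lemma 3.1:* For every $\alpha>0$,
$$\mathbb E_kV^+=V-2\,\overline{\langle z_j,g_j\rangle}+\frac\gamma N\|S\|^2 .$$

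*Proof:* Since $s_j=z_j+g_j$,
$$\mathbb E_k[\|x^+\|^2+U^+]=\overline{\|s_j\|^2}-2\overline{\langle z_j,g_j\rangle}+U-U/N .$$
Using $c\alpha=\alpha-1/N$, we have
$$\overline{\|s_j\|^2}=\|x\|^2-2c\alpha\langle x,S\rangle+(\alpha^2-2\alpha/N)\|S\|^2+U/N,$$
$$\|w^+\|^2-\|w\|^2=-2\alpha\langle x,S\rangle+(\alpha^2-2\alpha)\|S\|^2 .$$
The terms in $\langle x,S\rangle$ cancel, and $\alpha^2-2\alpha/N-c(\alpha^2-2\alpha)=\gamma/N$. ■

For $\alpha>\alpha_*$ the last term in Lemma 3.1 is positive. Bounding it through $\|S\|^2\le NU$ would lose a factor $N$ in the stepsize. We instead control the correlation $\|S\|^2-U$ along the trajectory. Define
$$K_j(v)=f_j^*(v)-\frac{\|v\|^2}{2M},\qquad y_j=z_j-\frac{g_j}M,\qquad d=\overline{\langle y_j,g_j\rangle}.$$
Then $s_j=qg_j+y_j$ and $\overline{\langle z_j,g_j\rangle}=d+G/M$.

*Lemma 3.2:* The function $K_j$ is convex, $0\le K_j(v)\le\|v\|^2/(2m)$, and $K_j^*\ge K_j^*(0)=0$. Moreover,
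$$\langle y_j,g_j\rangle=K_j^*(y_j)+K_j(g_j)\ge m\|y_j\|^2 .$$

*Proof:* The conjugate $f_j^*$ is $1/M$-strongly convex, has $1/m$-Lipschitz gradient, and vanishes at $0$ together with its gradient. So $K_j$ is convex with $1/m$-Lipschitz gradient, $K_j(0)=0$ and $\nabla K_j(0)=0$. This gives the first claims. Since $\nabla K_j(g_j)=y_j$, the last one follows from Fenchel's equality and cocoercivity [11, Theorem 2.1.5]. ■

By (3), $w$ is a moving average of $s_j-u_j$, for each $j$ separately. We split this average into two parts, used only in the analysis:
$$(1+\alpha)a_j^+=a_j+\alpha(qg_j-u_j),\qquad (1+\alpha)b_j^+=b_j+\alpha y_j, \tag{5}$$
with $a_j^0=w^0$ and $b_j^0=0$. Put $e_j=a_j^+-qg_j$ and $\psi_j=K_j^*(b_j)$. From (3) and the convexity of $K_j^*$,
$$w=a_j+b_j,\qquad S-u_j=e_j+b_j^+-y_j,\qquad (1+\alpha)\psi_j^+\le\psi_j+\alpha K_j^*(y_j). \tag{6}$$
In particular, $\psi_j$ is finite. We handle $a_j$ by an exact quadratic identity and $b_j$ by Fenchel's inequality. Pairing a gradient with a moving average in this way is the idea behind Zames–Falb multipliers [13], [8].

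*Lemma 3.3:* Let
$$Z=q(\|S\|^2-U)+\frac1\theta\Big(\sum_j\|a_j\|^2-\|w\|^2\Big)+\frac{2(q+1+\alpha)}\theta\sum_j\psi_j+2\sum_jK_j(u_j).$$
Then
$$\mathbb E_kZ^+\le Z+2d-\frac{2q+\alpha}N(\|S\|^2-U)-(2+\alpha)\overline{\|e_j\|^2}.$$

*Proof:* Fix $j$ and omit it. We have $qg=a^+-e$ and $a=a^++\alpha(e+u)$. Expanding gives
$$2q\langle e,g\rangle+2\langle a,u\rangle=\frac{\|a\|^2-\|a^+\|^2}\alpha+\alpha\|u\|^2-(2+\alpha)\|e\|^2 .$$
Fenchel's inequality, Lemma 3.2 and (6) give
$$\langle b^+-y,g\rangle\le\psi^+-K^*(y)\le\frac{\psi-\psi^+}\alpha,$$
$$\langle b,u\rangle\le\psi+K(u)\le\langle y,g\rangle+\frac{1+\alpha}\alpha(\psi-\psi^+)+K(u)-K(g).$$
Add these two inequalities, with weights $2q$ and $2$, to the identity. By (6),
$$\begin{aligned}2q\langle S-u,g\rangle+2\langle w,u\rangle\le{}&\frac{\|a\|^2-\|a^+\|^2+2(q+1+\alpha)(\psi-\psi^+)}\alpha+\alpha\|u\|^2\\&+2\langle y,g\rangle+2K(u)-2K(g)-(2+\alpha)\|e\|^2 .\end{aligned}$$
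Now average over $j$. The quantity $P=\|S\|^2-U$ satisfies $P^+-P=2\langle S-u_i,g_i-u_i\rangle$. Together with (3), this yields
$$2\overline{\langle S-u_j,g_j\rangle}=\mathbb E_kP^+-P+\frac{2P}N,\qquad 2\overline{\langle w,u_j\rangle}=\frac{\|w\|^2-\|w^+\|^2}\theta+\frac\alpha N\|S\|^2 .$$
Substituting these and applying (2) to $K_j$ proves the claim. ■

*Lemma 3.4:* Suppose $0\le\gamma M\le2$, and set
$$\xi=1-\frac{\gamma M}2,\qquad\lambda=\gamma\Big(1+\frac\xi2\Big),\qquad\beta=\frac\lambda{2q+\alpha},\qquad W=V+\lambda U+\beta Z .$$
Then $\beta<1$, $W\ge(1-\beta)\|w-\theta S\|^2/\theta$, and
$$\mathbb E_kW^+\le W-2(1-\beta)d-\frac\xi MG-\frac{\gamma\xi}{2N}\|S\|^2-2\beta\overline{\|e_j\|^2}. \tag{7}$$

*Proof:* From $\gamma=2(1-\xi)/M$ and $2\theta=\gamma+2+\alpha$ we obtain
$$\lambda\le\frac{2-\xi}M,\qquad \beta\le\frac{1-\xi/2}{1+M},\qquad (1-\xi)(2q+\alpha)\le2\theta\le2q+\alpha,\qquad \beta q,\ \beta\theta\le\frac\lambda2\le\frac{3\gamma}4. \tag{8}$$
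Lemmas 3.1 and 3.3 bound $\mathbb E_kW^+-W$ by
$$-2(1-\beta)d-\Big(\frac2M-\lambda\Big)G-\frac{\lambda-\gamma}N\|S\|^2-\beta(2+\alpha)\overline{\|e_j\|^2},$$
which implies (7). Next, write
$$W=Q+(1+\lambda-\beta q)U+\beta\sum_j\Big[\frac{\|a_j\|^2}\theta+\frac{2(q+1+\alpha)}\theta\psi_j+2K_j(u_j)\Big], \tag{9}$$
where
$$Q=\frac{1-\beta}\theta\|w\|^2-2\langle w,S\rangle+(1+\beta q)\|S\|^2 .$$
Since $q+1+\alpha\ge\theta$, the bracket in (9) is at least
$$2\langle a_j,u_j\rangle-\theta\|u_j\|^2+2\langle b_j,u_j\rangle=2\langle w,u_j\rangle-\theta\|u_j\|^2 .$$
As $\lambda\ge\beta q+\beta\theta$, it follows that
$$W\ge\frac{1-\beta}\theta\|w-\theta S\|^2+c_S\|S\|^2+U,$$
with
$$c_S=1+\beta q-(1-\beta)\theta=\frac{\gamma\xi}4+\beta\Big(\theta-\frac\alpha2\Big)-\frac\alpha2 .$$
By (8), $\beta\ge\gamma(1-\xi)/(2\theta)$. Also $\theta-\alpha/2\ge3\theta/4$, and $\alpha/2=(\gamma+2)/(4N-2)\le\gamma/6+1/N$. Hence $c_S\ge\gamma/4-\alpha/2\ge-1/N$, and so $c_S\|S\|^2+U\ge0$. ■

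We can now state the main result. Let
$$A=\frac{2mM}{m+M},\qquad T_0=N\Big(1+\frac{m+M}2\Big).$$

*Theorem 3.5:* Let Assumptions 1.1 and 1.2 hold. In each case below, OR-SAGA satisfies, from any $(x^0,u^0)$,
$$\mathbb E[\mathcal E^k]\le C(1-1/T)^k\mathcal E^0\qquad\text{for all }k\ge0 .$$

(i) If $0<\alpha\le\alpha_*$ and $\rho>0$ is arbitrary, then $T=\max\{1+\frac1{\theta A}+\Delta,\ T_0\}$, where
$$\Delta=\frac{1-\theta}{\alpha|\gamma|}\le\frac1{2\alpha}\quad\text{if }\theta\le1,\qquad \Delta=\frac{2c}{A+\sqrt{A^2+4A|\gamma|/N}}\quad\text{if }\theta>1 .$$

(ii) If $\alpha\ge\alpha_*$ and $\xi=1-\gamma\rho L/2>0$, then
$$T=\frac1{2\alpha N\rho\sigma}+\frac2{\xi\alpha N\rho L}+\frac{64N(1+\rho L)}{\xi^2}.$$

(iii) If $\alpha_*<\alpha<1$ and $A>A_0:=\frac{\gamma}{N(1-\alpha)}$, then $T=\max\{\frac{1+A}{A-A_0},\ T_0\}$.

(iv) If $\gamma\rho L=2$, the bound holds with some finite $T$.

The constants $C$ and $T$ depend only on $N,\alpha,m,M$. In (i)–(iii), $C$ is at most polynomial in $N,\alpha,1/\alpha,M,1/m$ and, in (ii), $1/\xi$.

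*Proof:* In (i)–(iii) we construct $\Phi$ and $\mathcal D$ with $\mathbb E_k\Phi^+\le\Phi-\mathcal D$ and $\Phi\le T\mathcal D$. Then $\mathbb E\Phi^k\le(1-1/T)^k\Phi^0$. The stated $C$ comes from the lower bounds on $\Phi$ given below and from $\Phi^0\le C'\mathcal E^0$. The latter is immediate from the definitions, since $a_j^0=w^0$, $\psi_j^0=0$ and $K_j(v)\le\|v\|^2/(2m)$.

(i) Let $B=2/(m+M)$. By [11, Theorem 2.1.12], $2\langle z_j,g_j\rangle\ge A\|z_j\|^2+B\|g_j\|^2$. As in [2], we absorb these terms by taking $\Phi=V+A\|x\|^2+BU$. Lemma 3.1 gives, for every $\alpha$,
$$\mathbb E_k\Phi^+\le\Phi-A\|x\|^2-\frac BNU+\frac\gamma N\|S\|^2. \tag{10}$$
Here $\theta-1\le1/N$, so $V\ge0$ by (4) and $\Phi\ge A\|x\|^2+BU$.

Put $\Gamma=|\gamma|/N$, $H=A\|x\|^2+\Gamma\|S\|^2$ and $\mathcal D=H+BU/N$. Since $(1+B)U=T_0BU/N$, it remains to show
$$(1+A)\|x\|^2-c\|x+S\|^2\le\Big(1+\frac1{\theta A}+\Delta\Big)H .$$
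For $\theta\le1$ this follows from $\|x+S\|^2\le(1/A+1/\Gamma)H$. For $\theta>1$ the left side equals
$$(A+1/\theta)\|x\|^2-c\big(2\langle x,S\rangle+\|S\|^2\big).$$
The number $t=\Delta/c$ solves $tA(t\Gamma+1)=1$. Young's inequality therefore gives $-2\langle x,S\rangle-\|S\|^2\le tH$, as required.

(ii) We use the notation of Lemma 3.4, and the facts $\theta\ge1$, $\gamma\le2\theta$ and $1-\beta\ge\xi/2$. Set
$$X=qU+\frac1q\sum_j\|a_j\|^2,\qquad Y=\sum_j\big(\psi_j+K_j(u_j)\big),$$
$$D=2(1-\beta)d,\qquad \Xi=X+5NqG+5\gamma\|S\|^2,\qquad T_1=\frac1{2\theta m},\qquad p=\frac q{5N\theta}+\frac2\xi .$$

*Step 1: an upper bound on $W$.* By (8) and (9), $W\le Q+2X+6Y$. Write $w=\bar s+hS$, where $\bar s=\overline{s_j}$ and $h=1+\alpha-1/N\in[1,\theta]$. With $\chi=\theta-(1-\beta)h\ge0$,
$$Q=\frac{1-\beta}\theta\|\bar s\|^2-\frac{2\chi}\theta\langle\bar s,S\rangle+\Big(\frac{(1-\beta)h^2}\theta-2h+1+\beta q\Big)\|S\|^2 .$$
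The last coefficient is at most $\beta q\le\gamma$. Thus
$$Q\le\frac{1-\beta}\theta\Big(\|\bar s\|+\frac{\chi\|S\|}{1-\beta}\Big)^2+\gamma\|S\|^2 .$$
Lemma 3.2 gives $\|\bar s\|\le\sqrt{d/m}+q\sqrt G$. Moreover,
$$\chi\le\theta-h+\beta\theta=\frac\gamma2-\frac\alpha2+\frac1N+\beta\theta\le\frac{5\gamma}4+\frac1{2N}.$$
Hence $\chi^2\le\frac{25}{12}\gamma^2+N^{-2}$ and $\chi^2\|S\|^2/\theta\le5\gamma\|S\|^2+X$. By the Cauchy–Schwarz inequality,
$$\sqrt{q^2G/\theta}+\sqrt{(2/\xi)(5\gamma\|S\|^2+X)}\le\sqrt{p\,\Xi}.$$
Therefore
$$W\le\big(\sqrt{T_1D}+\sqrt{p\,\Xi}\big)^2+\gamma\|S\|^2+2X+6Y. \tag{11}$$

*Step 2: the memory terms.* Let
$$\hat X=3NqU+\frac{1+\alpha}{\alpha q}\sum_j\|a_j\|^2,\qquad \hat Y=\frac{1+\alpha}\alpha\sum_j\psi_j+N\sum_jK_j(u_j).$$
Then $\hat X\le3NX$ and $\hat Y\le2NY$. By convexity, (5) implies
$$\frac{1+\alpha}\alpha\big(\|a_j^+\|^2-\|a_j\|^2\big)\le2q^2\|g_j\|^2+2\|u_j\|^2-\|a_j\|^2 .$$
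Combining this with (2), (6) and $q\ge1$, we get
$$\mathbb E_k\hat X^+\le\hat X+5NqG-X,\qquad \mathbb E_k\hat Y^+\le\hat Y+Nd-Y. \tag{12}$$

*Step 3: contraction.* Put
$$\delta=\frac\xi{10N(1+M)},\qquad\omega=1-\frac{12N}{\xi T}\in(0,1),\qquad\Phi=W+\delta\hat X+\frac{12}T\hat Y .$$
We have $\xi/M=10\delta Nq$, $\xi/(2N)\ge5\delta$ and $d\le D/\xi$. So (7) and (12) give $\mathbb E_k\Phi^+\le\Phi-\mathcal D$ with
$$\mathcal D=\omega D+\delta\Xi+12Y/T .$$
Since $3N\delta\le1$ and $24N/T\le6$, inequality (11) and Cauchy–Schwarz yield
$$\Phi\le\Big(\frac{T_1}\omega+\frac{p+3}\delta\Big)(\omega D+\delta\Xi)+12Y .$$
Using $q(1+M)=M+2+1/M$, we find
$$\frac{p+3}\delta\le\frac{2q(1+M)}{\theta\xi}+\frac{50N(1+M)}{\xi^2}\le\frac2{\xi\theta M}+\frac{52N(1+M)}{\xi^2}\le\omega T-T_1 .$$
As $\omega\le1$, this proves $\Phi\le T\mathcal D$. Finally,
$$\Phi\ge\frac\xi{2\theta}\|w-\theta S\|^2+3\delta NqU,$$
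which controls $\mathcal E$ because $x=(w-\theta S)+(\theta-1)S$.

(iii) Since $w^+=(1-\alpha)w+\alpha x$,
$$\|w^+\|^2=(1-\alpha)\|w\|^2+\alpha\|x\|^2-\alpha(1-\alpha)\|S\|^2 .$$
Take $\Phi=V+A\|x\|^2+BU+(A_0/\alpha)\|w\|^2$. By (10), we may use
$$\mathcal D=(A-A_0)\|x\|^2+BU/N+A_0\|w\|^2 .$$
Then $\Phi\le T\mathcal D$, because $c>0$ and $1/\alpha\le T_0$. Since $A_0/\alpha\ge\gamma/(2\theta)=c-1/(2N)$ and $\|w\|^2\le2N\mathcal E$, we also have $\Phi\ge A\|x\|^2+BU$.

(iv) Now $\xi=0$ and $0<\beta<1$. Call a sequence $v^k$ summable if $\sum_k\mathbb E\|v^k\|^2\le C'\mathcal E^0$, with $C'$ depending only on $N,\alpha,m,M$. By (7), $W\ge0$ and Lemma 3.2, all $y_j$ and $e_j$ are summable. So are the moving averages $b_j$, and then the vectors $S-u_j$ by (6).

The sum of these vectors is $(N-1)S$, so $S$ and all $u_j$ are summable. The same follows for $g_j$ by (2), and for $x=qg_j+y_j-u_j+\alpha S$. Thus $\sum_k\mathbb E\mathcal E^k\le T\mathcal E^0$ for some $T$ and all starting points. Applying this from iteration $k$, the tails $J_k=\sum_{l\ge k}\mathbb E\mathcal E^l$ satisfy $J_k\le T(J_k-J_{k+1})$. Hence $\mathbb E\mathcal E^k\le J_k\le T(1-1/T)^k\mathcal E^0$. ■

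An expected error $\epsilon$ is therefore reached within $\lceil T\log(C\mathcal E^0/\epsilon)\rceil$ iterations.

The theorem covers every pair $(\alpha,\rho)$ for which [10, Theorem 3.4] gives a factor below one. Such a pair has either $\alpha\le\alpha_*$, or $\alpha_*<\alpha\le1/4$ and $m>c$. In the second case $A\ge m>c>2c\alpha/(1-\alpha)>A_0$, so (iii) applies.

At $\alpha=1/N$, part (i) gives $\max\{1+1/A,T_0\}$, which is the bound of [2]. For $1/N<\alpha<\alpha_*$ we have $\Delta<c/A$, so the first entry is strictly smaller while $T_0$ is unchanged. The best stepsize in [2] equalizes the two entries, and decreasing it slightly gives a strictly better bound.

## IV. Worst-case examples and optimal parameters

For given $N,\sigma,L,\alpha,\rho$, let $R$ be the supremum of $\limsup_k(\mathbb E\mathcal E^k)^{1/k}$ over all dimensions, all problems satisfying Assumptions 1.1 and 1.2, and all starting points. The *true complexity factor* is $T^*=1/(1-R)$, with $T^*=\infty$ if $R\ge1$. Theorem 3.5 gives $T^*\le T$. Three scalar quadratic problems supply the lower bounds.

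*Lemma 4.1:* For all $\alpha,\rho>0$,
$$T^*\ge\max\Big\{\frac{N(1+M)}2,\ \frac1{2\theta m}+\frac1{2\alpha}-N\Big\}. \tag{13}$$

*Proof:* Assume $R<1$. Suppose some linearly independent linear functions of the state have means that follow a linear recursion of spectral radius $r$. Then $R\ge r^2$ by Jensen's inequality, so $r<1$ and $T^*\ge1/(2(1-r))$.

If all $f_j(x)=Mx^2/2$, then $g_j=s_j/q$. The mean of $u_1-u_2$ is multiplied at each step by $1-1/(N(1+M))$. This gives the first bound.

If all $f_j(x)=mx^2/2$, put $\mu=m/(1+m)$ and $\nu=(1-1/N)/(1+m)$. By (3), $w^+=w-\alpha S$ and $\mathbb E_kS^+=\nu S+\mu w^+$. The characteristic polynomial is $\pi(t)=(t-1)(t-\nu)+\alpha\mu t$. Its roots $t_1,t_2$ have product $\nu$, so one of them has modulus at most $\sqrt\nu\le1-1/(2N)$. Hence
$$\frac1{1-r}+2N\ge\frac1{1-t_1}+\frac1{1-t_2}=\frac{\pi'(1)}{\pi(1)}=1+\frac1{\theta m}+\frac1\alpha,$$
which gives the second bound. ■

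*Lemma 4.2:* Let $\gamma>0$ and $\eta=(N-1)m(q+1)$. Take $f_1(x)=Mx^2/2$ and $f_j(x)=mx^2/2$ for $j\ge2$, with $x^0=1$ and $u^0=0$. If $\mathbb E\mathcal E^k\to0$, then
$$\gamma(1-\eta)_+^2<\frac2M+2\eta(q+1). \tag{14}$$

*Proof:* The second moments of the state follow a linear recursion with constant coefficients. If they tend to zero, they do so geometrically. Thus the norm $[v]=(\sum_k\mathbb E|v^k|^2)^{1/2}$ is finite for all sequences below.

By (2) and $u^0=0$, we have $[g_j]=[u_j]$. Summing Lemma 3.1 over $k$ and using $V^0=1/\theta>0$ gives
$$\gamma[S]^2<\frac2M[u_1]^2+\frac2m\sum_{j\ge2}[u_j]^2. \tag{15}$$
Let $v=x-\alpha S=qg_1-u_1$. For $j\ge2$ we have $(1+m)g_j=m(v+u_j)$, and so
$$[u_j]\le m[v]\le m(q+1)[u_1].$$
It follows that $[S]\ge(1-\eta)_+[u_1]$. Substituting these bounds into the strict inequality (15) shows that $[u_1]>0$ and proves (14). ■

*Theorem 4.3:* The following statements hold, with absolute constants in $\Theta(\cdot)$.

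(i) Fix $N,L,\alpha,\rho$. Then $T^*<\infty$ for every $\sigma\in(0,L]$ if and only if
$$\big((2N-1)\alpha-2\big)\rho L\le2 .$$
Otherwise, mean square convergence fails on a scalar quadratic problem for all sufficiently small $\sigma$.

(ii) If $\gamma\rho L\le1$, then
$$T^*=\Theta\Big(\frac1{\alpha N\rho\sigma}+\frac1\alpha+N(1+\rho L)\Big).$$
For fixed $N,L,\alpha,\rho$ with $\gamma\rho L<2$, we have $2\alpha N\rho\sigma\,T^*\to1$ as $\sigma\to0$.

(iii) For every $\alpha>0$,
$$\inf_{\rho>0}T^*=\Theta\Big(N+\frac1\alpha+\sqrt{\frac\kappa\alpha}+\Big(1-\frac{\alpha_*}\alpha\Big)_+\kappa\Big).$$
This order is attained at $\rho L=\min\{\sqrt{\kappa/\alpha}/N,\ 1/\gamma_+\}$, where $1/0=\infty$.

(iv) For fixed $N$ and $\kappa\to\infty$,
$$\inf_{\rho>0}T^*\sim\frac12\sqrt{\frac\kappa\alpha}\quad\text{for each fixed }\alpha<\alpha_*,\qquad\quad\inf_{\alpha,\rho>0}T^*\sim\frac12\sqrt{\Big(N-\frac12\Big)\kappa}.$$

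*Proof:* (i) Sufficiency follows from parts (i), (ii) and (iv) of Theorem 3.5. If $\gamma M>2$, then (14) fails for all small $m$.

(ii) By (13), $N\le2T^*$, and therefore
$$\frac1{\theta m}+\frac1\alpha+N(1+M)\le8T^*. \tag{16}$$
The matching upper bound follows from Theorem 3.5. In its part (i), use $A\ge m$ and $\Delta\le1/(2\alpha)+1/(\theta A)$. In its part (ii), use $\xi\ge1/2$.

As $\sigma\to0$ we have $A\sim2m$, and $\Delta=\mathcal O(m^{-1/2})$ if $\alpha<\alpha_*$. So Theorem 3.5 gives $T\sim1/(2\theta m)$, by part (i) for $\alpha<\alpha_*$ and by part (ii) for $\alpha\ge\alpha_*$. This matches (13).

(iii) Let $\zeta=\gamma/\theta=(2-1/N)(1-\alpha_*/\alpha)$. The stated stepsize gives $1/(\theta m)=\max\{\sqrt{\kappa/\alpha},\zeta_+\kappa\}$ and $NM\le\sqrt{\kappa/\alpha}$. The upper bound then follows from (ii).

Conversely, the product of $1/(\theta m)$ and $NM$ is $\kappa/\alpha$. So (16) gives $8T^*\ge N+1/\alpha+2\sqrt{\kappa/\alpha}$ for every $\rho$. It remains to show that $T^*>\zeta\kappa/800$ when $\gamma>0$. If this fails, (16) implies
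$$\frac1M\le\frac\gamma{100},\qquad Nmq\le\frac\zeta{100}.$$
Then $\eta\le\zeta/50\le1/25$ and $q+1\le3\theta$. The right side of (14) is at most $7\gamma/50$, while its left side is at least $(24/25)^2\gamma$. By Lemma 4.2, $T^*=\infty$, a contradiction.

(iv) By (13), $T^*\ge\frac12\sqrt{\kappa/\alpha}-N$ for all $\alpha$ and $\rho$. For fixed $\alpha<\alpha_*$, take $M=\sqrt{\kappa/\alpha}/N$ in Theorem 3.5(i). Then $\Delta=\mathcal O(\kappa^{1/4})$, and both entries of the maximum are asymptotic to $\frac12\sqrt{\kappa/\alpha}$. This proves the first claim. Letting $\alpha\uparrow\alpha_*$ gives the upper bound in the second, since $1/\alpha_*=N-1/2$.

For the lower bound, fix $\alpha'>\alpha_*$. If $\alpha\le\alpha'$, then $T^*\ge\frac12\sqrt{\kappa/\alpha'}-N$. If $\alpha>\alpha'$, then (iii) gives $T^*=\Omega(\kappa)$, uniformly in $\alpha$ and $\rho$. Let $\kappa\to\infty$ and then $\alpha'\downarrow\alpha_*$. ■

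The table lists the main regimes.

| $\alpha$ | Stepsizes safe for every $\sigma>0$ | Best true complexity factor |
|---|---|---|
| $\alpha\le1/N$ | all $\rho>0$ | $\Theta(1/\alpha+\sqrt{\kappa/\alpha})$ |
| $1/N\le\alpha\le\alpha_*$ | all $\rho>0$ | $\Theta(N+\sqrt{N\kappa})$ |
| $\alpha_*<\alpha<2/N$ | $\rho L\le2/\gamma$ | $\Theta(N+\sqrt{N\kappa}+\gamma\kappa)$ |
| $\alpha\ge2/N$ | $\rho L\le2/\gamma$ | $\Theta(N+\kappa)$ |

In particular, the randomized form of the method of [1] has the exact stepsize limit $2/((2N-3)L)$.

At a fixed stepsize with $\gamma\rho L<2$, over-relaxation speeds up Point-SAGA by the factor $\alpha N$ as $\sigma\to0$. This is a worst-case counterpart of the gain observed numerically in [10]. Once the stepsize is also tuned, the best asymptotic gain is exactly $\sqrt{2N/(2N-1)}$, which is small for large $N$. Any fixed $\alpha>\alpha_*$ loses the $\sqrt\kappa$ dependence.
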